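# The Price of Partial Connectivity: Emulating Any Signal Controller from Sparse Connected-Vehicle Data in Point-Queue Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal control based on connected vehicles (CVs) is usually justified by queue stability, which does not say how much performance is lost because most vehicles are invisible. This paper bounds that loss in point-queue networks with Poisson demand, known turning ratios and metered discharge. Each vehicle joining a movement is connected independently, with a movement-dependent probability of at least $\xi$, and then reports its place in the queue.

First, when the demand profile is known, every full-information controller can be emulated from CV data for $T$ steps. With high probability each queue exceeds its full-information counterpart by only $O(\xi^{-1/2}\log(2+\xi T))$, at any load. This order is optimal in the worst case, including the logarithm. Second, for constant unknown demand at load at most $1-\varepsilon$, a CV-only controller comes within $O(\xi^{-1/2}\log\frac1{\varepsilon\xi})$ of the optimal full-information long-run mean queue. For $\xi=\varepsilon^a$ with $0<a<2$, a lower bound at one intersection matches this up to a factor $\sqrt{\log(1/\varepsilon)}$. The worst-case critical penetration rate is therefore $\varepsilon^2$, up to logarithms. Finally, over a finite horizon with bounded reference queues, completed link travel times suffice, and CVs and non-connected vehicles then have identical waiting-time distributions.

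## 1. Introduction

Real-time signal control needs measurements of queues, and connected vehicles can supply them without roadside detectors. Only a fraction of vehicles is connected, however, and that fraction varies from road to road. An operator therefore needs to know how much delay a given penetration rate costs, and which rate is enough.

Max-pressure (MP) control is the main setting in which this question has been studied. Following Tassiulas and Ephremides (1992), Varaiya (2013) showed that MP stabilizes every demand in the interior of the admissible region. Later variants weight vehicles by position (Li and Jabari, 2019), delay (Liu and Gayah, 2022) or travel time (Mercader et al., 2020). Al Asif et al. (2026) give a recent review.

Tan et al. (2025a) introduced CV-MP, which computes pressures from the link travel times of CVs under heterogeneous penetration. Their stability statement assumes that every occupied movement contains a CV at all times. Their simulations show spillovers at low penetration and longer delays for non-connected vehicles (NVs). Tan et al. (2025b) use historical data to prevent starvation of unobserved movements. *These guarantees concern stability and starvation. They do not compare CV-based control with the best control under full information.*

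Several ideas from other queueing problems bear on this comparison. Shah et al. (2014) schedule a real network by emulating a virtual one. Liu and Modiano (2022), whose work is closest to this paper, emulate an arbitrary policy when the state is observed after a delay. Mendelson and Kuang (2022) show for load balancing that a queue-length error $x$ needs a message rate of only $O(x^{-2})$, when servers choose their reporting times. Atar and Lipshutz (2021) study information delays on the diffusion time scale. Square-root safety stocks are classical in inventory theory, and safety stocks also underlie discrete-review network control (Ata and Kumar, 2005).

These results do not settle the CV problem. CV reports are random, asynchronous and incomplete. Even with complete reports, replaying a controller after a delay of $1/\xi$ steps would leave about $1/\xi$ additional vehicles in each queue. *What is missing is an emulation that runs in real time and pays only for the random fluctuation between two reports.*

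This paper constructs such an emulation. CV reports are turned into synthetic traffic that has exactly the law of the real traffic and stays close to it. The reference controller runs on this synthetic traffic, and the real signals follow. In the model of Section 2, the contributions are as follows.

- With a known demand profile, any full-information controller can be emulated over a finite horizon. Each movement pays $O(\xi^{-1/2})$ vehicles times a logarithm, where $\xi$ is the lowest penetration rate on its own link (Theorem 1).
- With constant unknown demand, and given lower bounds on entry flows, reserve capacity and penetration, a CV-only controller attains the optimal long-run mean queue up to a term of the same form (Theorem 2).
- At a two-phase intersection, the first bound is sharp. The second is sharp up to the square root of a logarithm when $\xi=\varepsilon^a$, $0<a<2$ (Theorem 3). At the same intersection, CV-MP has a mean queue of order at least $1/\xi$ if it keeps its phase when no CV is present (Remark 3).
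- If the reference queues are bounded with high probability, the finite-horizon emulation needs only completed link travel times. It is then exactly fair between CVs and NVs (Corollary 1).

## 2. Preliminaries

The analysis uses the store-and-forward model of Varaiya (2013), rather than the continuum model of Tan et al. (2025a). For vectors, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Network definition

A network has finitely many links. Entry links have no upstream movement, exit links have no downstream movement, and all other links are internal. Every link is reachable from an entry link and leads to an exit link. Cycles are allowed.

There are $M$ movements. The set of movements leaving link $i$ is $\mathcal M_i$, and $d=\max_i|\mathcal M_i|$. A vehicle entering a non-exit link $i$ joins $m\in\mathcal M_i$ with probability $r_m>0$, independently of everything else.

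The signal decision $s(t)\in\mathbf S$ grants $s_m(t)$ *releases* to movement $m$ in step $t$. The finite set $\mathbf S\subset\mathbb Z_+^M$ contains the unit vectors and is closed under decreasing coordinates, so a green can be cut short. Put $\bar s=\max_{s\in\mathbf S}|s|$.

### 2.2 Traffic flow dynamics

Each movement has a first-in-first-out point queue, with

$$q_m(t)=\min\{s_m(t),z_m(t)\},\qquad z_m(t+1)=z_m(t)-q_m(t)+a_m(t). \tag{1}$$

Here $a_m(t)$ counts the vehicles that join $m$ in step $t$. A release that finds no vehicle is *wasted*. Discharged vehicles leave their queues at the start of the step. They enter the next link during the step, at distinct instants fixed by $s(t)$. Entry links receive independent Poisson processes with continuous mean functions $\Lambda_i(t)$.

### 2.3 CV observations

As in Tan et al. (2025a), a vehicle joining $m$ is a CV with probability $\xi_m>0$. These *marks* are independent of each other and of the traffic. A CV reports the instant it joins, and its position in the queue until it leaves. For each link, $\xi_i>0$ denotes a known lower bound on $\xi_m$ for $m\in\mathcal M_i$.

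**Definition 1 (Controllers).** A *full-information* controller chooses $s(t)$ from the entire history of the network. A *CV-only* controller uses only past CV reports and its own past decisions. Both may randomize, and both know the network and the turning ratios.

**Remark 1 (Connectivity for a whole trip).** Suppose instead that a vehicle from origin $o$ is connected for its whole trip with known probability $p_o\ge\xi$, and that routes have at most $H$ movements. Put $\vartheta=\xi/H$. With probability $(1-(1-\vartheta)^H)/p_o\le1$, let a CV draw $H$ independent Bernoulli($\vartheta$) bits conditioned on not all being zero. Otherwise let all its bits be zero. It reports on its $k$th movement if bit $k$ is one. Unconditionally, the bits of every vehicle are independent Bernoulli($\vartheta$). The upper bounds below therefore apply with $\xi/H$ in place of $\xi$.

## 3. Methodology

This section builds a synthetic copy of one arrival stream, then of the traffic on a link, and finally defines the controller.

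### 3.1 A synthetic arrival stream

Let $\Pi$ be a unit-rate Poisson process whose points are marked independently with a fixed probability of at least $\xi$. Let $p_0<p_1<\cdots$ be the marked points, and fix $\ell>0$. Define a process $\tilde\Pi$ in three steps.

1. On $[0,\ell]$, draw an independent unit-rate Poisson process.
2. For each $k\ge1$, place a point at $v_k=\ell+p_k-p_0$.
3. In $(v_{k-1},v_k)$, where $v_0=\ell$, place as many independent uniform points as $\Pi$ has in $(p_{k-1},p_k)$.

The invented segment in step 1 allows $\tilde\Pi$ to run in real time on old reports.

**Lemma 1 (Synthetic stream).** *The process $\tilde\Pi$ is unit-rate Poisson. Let $L\ge1$, $\ell\ge8L/\xi$ and $\omega=7\sqrt{\ell L}$, and let $V$ be a multiple of $\ell$. Outside an event of probability at most $12(V/\ell)e^{-L}$, the following hold.*

*(a) On every interval in $[0,V]$ of length at most $2\ell$, the counts of $\Pi$ and of $\tilde\Pi$ differ from the length by at most $\omega$.*

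*(b) $|\tilde\Pi(v)-\Pi(v)|\le4\omega$ for all $v\le V$.*

*(c) For $v\le V$, drawing $\tilde\Pi$ on $[0,v]$ requires only the marked points in $[0,v-\ell/2]$ and the numbers of points between them.*

*Proof.* After $p_0$, the marked and unmarked points form independent Poisson processes. Given the marked points and the counts between them, the unmarked points are independent and uniform. Redrawing them preserves the law, and so does prefixing an independent segment. Hence $\tilde\Pi$ is Poisson.

Bernstein's maximal inequality gives
$$\Pr\Big(\sup_{u\le U}|\Pi(u)-u|\ge x\Big)\le2e^{-x^2/(4U)}\qquad(0\le x\le U).$$
Apply it with $U=3\ell$ and $x=\omega/2$ to both processes on each window $[k\ell,(k+3)\ell]$, $0\le k<V/\ell$. This gives (a) outside probability $4(V/\ell)e^{-L}$.

Partition $[0,V]$ into intervals of length $\ell/8$. Outside probability $8(V/\ell)e^{-L}$, each of them contains a marked point. Then $p_0\le\ell/8$, and the gaps between marked points in $[0,V]$ are at most $\ell/4$.

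For $v\le\ell$, part (b) follows from (a), and (c) is trivial. For $v>\ell$, choose $k$ with $v_k\le v<v_{k+1}$. Then $p_k\le v-7\ell/8$ and $p_{k+1}\le v-5\ell/8$, which proves (c).

Write $Z(u)=\Pi(u)-u$ and $\tilde Z(u)=\tilde\Pi(u)-u$. By construction, $\tilde Z(v_k)=\tilde Z(\ell)+Z(p_k)-Z(p_0)$. Therefore
$$\tilde Z(v)-Z(v)=[\tilde Z(v)-\tilde Z(v_k)]+\tilde Z(\ell)-Z(p_0)-[Z(v)-Z(p_k)].$$
Each of the four terms is at most $\omega$ in absolute value by (a). ∎

### 3.2 Synthetic traffic on a link

Fix a horizon $T$ and $\delta\in(0,1)$. Let $N=\max\{\bar sT,\max_i\Lambda_i(T)\}$ and $\kappa=(140d^2)^2$. For each link set

$$L_i=\log\frac{12M(\xi_iN+d+2)}{\delta},\qquad \ell_i\ge\frac{\kappa L_i}{\xi_i},\qquad \omega_i=7\sqrt{\ell_iL_i},\qquad b_i=\lceil4(d+1)\omega_i\rceil. \tag{2}$$

Unless stated otherwise, $\ell_i=\kappa L_i/\xi_i$. In every case $\omega_i\le\ell_i/(20d^2)$.

*Entry links.* The number of arrivals to $m\in\mathcal M_i$ by time $t$ is $\Pi_m(r_m\Lambda_i(t))$, for independent marked unit-rate Poisson processes $\Pi_m$. The *synthetic arrivals* are $\tilde\Pi_m(r_m\Lambda_i(t))$.

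*Internal links.* The controller privately draws a unit-rate Poisson process $u_1<u_2<\cdots$ and assigns $u_n$ to the $n$th vehicle entering the link. By Poisson splitting, the points $r_mu_n$ of the vehicles that choose $m$ form independent marked unit-rate processes $\Pi_m$. Divide the points of each $\tilde\Pi_m$ by $r_m$, merge them over $m\in\mathcal M_i$, and read off the movement labels in order. This is the *synthetic turning sequence*. By Lemma 1 it is i.i.d. with law $(r_m)_{m\in\mathcal M_i}$.

The synthetic data of different links are independent.

**Lemma 2 (Synthetic traffic).** *With probability at least $1-\delta$, the following hold on all links.*

*(a) The real and synthetic counts of each $m\in\mathcal M_i$ differ by at most $b_i$. On entry links the counts are compared at any time $t\le T$. On internal links they are compared over the first $n\le N$ vehicles.*

*(b) Suppose no release has been wasted. Then the controller can compute the synthetic arrivals up to the present time, and one synthetic turn for each real vehicle that has entered an internal link. It needs only reports of CVs that at least $\ell_i/5$ vehicles have followed into their movement.*

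*Proof.* Drop the index $i$. Apply Lemma 1 to each movement, with $V$ the least multiple of $\ell$ that is at least $d(2N+\ell)+\ell$. Then $V/\ell\le\xi N+d+2$, so the total failure probability is at most $\delta$. On entry links, (a) is Lemma 1(b).

On an internal link, some movement $m^\circ$ has $r_{m^\circ}\ge1/d$. By Lemma 1(a), $\Pi_{m^\circ}(k\ell)\ge k\ell/2$ whenever $k\ell\le V$. Hence $u_N\le d(2N+\ell)\le V-\ell$.

Fix $n\le N$. At $u_n$, the synthetic count of each movement is within $4\omega$ of the real one, so the merged synthetic count is within $4d\omega$ of $n$. Passing from the synthetic points up to $u_n$ to the first $n$ synthetic points changes each count by at most $4d\omega$. This proves (a).

In $(u_n,u_n+\ell/4]$, movement $m^\circ$ contributes at least $\ell/(4d)-\omega\ge4d\omega$ synthetic points. So the first $n$ synthetic turns are determined by the processes $\tilde\Pi_m$ on $[0,r_mu_n+\ell/4]$. By Lemma 1(c), these require only marked points up to $r_mu_n-\ell/4$. Each such point is followed by at least $\ell/4-\omega\ge\ell/5$ points of $\Pi_m$ up to $r_mu_n$. On entry links the same count applies with $r_m\Lambda_i(t)$ in place of $r_mu_n$.

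It remains to read the marked points and counts from the reports. On an entry link, the joining instant gives the marked point. On an internal link, it identifies the release that carried the CV. With no waste this gives the CV's index $n$, and hence $u_n$. Finally, its position on joining plus the releases granted to $m$ so far equals $z_m(0)$ plus its arrival rank. Differences between consecutive CVs give the counts, even if $z_m(0)$ is unknown. ∎

### 3.3 The twin controller

Let $\pi$ be a full-information controller and let $x\le z(0)$ be a known vector. The controller simulates a *twin* of the network, which starts from $x$, receives the synthetic arrivals and is controlled by $\pi$. Each twin vehicle is either *live* or a *ghost*.

1. Initial vehicles and synthetic arrivals are live.
2. The $n$th live vehicle entering an internal link takes the $n$th synthetic turn. Ghosts take independently drawn turns with the same law.
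3. The first $b_i$ live vehicles to join each $m\in\mathcal M_i$ become ghosts for the rest of their trips.
4. The real decision $s_m(t)$ is the number of live vehicles that the twin discharges from $m$ in step $t$.

The real decision is feasible because it is at most the twin's decision. Rule 3 leaves a small stock of real vehicles in each queue, which prevents waste. If a required report is missing or inconsistent, the controller shows red for the rest of the horizon.

## 4. Road Network Performance

### 4.1 Emulation over a finite horizon

**Theorem 1 (Emulation of any controller).** *Assume that the demand profiles $\Lambda_i$ and a vector $x\le z(0)$ are known. For every full-information controller $\pi$, the twin controller can be coupled with a process $z^*$ that has exactly the law of the network under $\pi$ started from $x$. With probability at least $1-\delta$, no release is wasted and*

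$$z_m(t)\le z^*_m(t)+z_m(0)-x_m+2b_i\qquad\text{for all }i,\ m\in\mathcal M_i,\ t\le T. \tag{3}$$

*With the default choice of $\ell_i$, we have $2b_i\le C_dL_i/\sqrt{\xi_i}$, where $C_d$ depends only on $d$.*

*Proof.* Let $z^*$ be the twin run on the complete synthetic data, whether or not the controller can compute them in time. Its external arrivals have the correct law. Each of its vehicles entering an internal link reads the next unused term of one of two independent i.i.d. sequences, and the choice of sequence depends only on the past. Its turns therefore have the correct law too. This proves the claim about $z^*$.

Work on the event of Lemma 2. Suppose that in all steps before $t$ the controller has followed this twin and wasted nothing. Then every internal link has received equally many real and live vehicles.

Let $n_m$ count the real vehicles that have joined $m$, and let $\tilde n_m$ count the twin vehicles that were live on joining it. Lemma 2(a) gives $|n_m-\tilde n_m|\le b_i$. Let $G_m$ be the number of releases so far, and let $y_m(t)\le z_m^*(t)$ be the number of live vehicles in the twin queue. Then
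$$z_m(t)=z_m(0)+n_m-G_m,\qquad y_m(t)=x_m+(\tilde n_m-b_i)^+-G_m.$$
Since $0\le n_m-(\tilde n_m-b_i)^+\le2b_i$, it follows that

$$y_m(t)\le z_m(t)\le y_m(t)+z_m(0)-x_m+2b_i. \tag{4}$$

The right inequality gives (3) at time $t$. By Lemma 2(b), the controller can compute the twin at time $t$. Its decision satisfies $s_m(t)\le y_m(t)\le z_m(t)$, so step $t$ wastes nothing. Induction completes the proof. ∎

**Remark 2 (Scope).** The controller $\pi$ need not be stable, continuous or Markovian. It may be any MP variant, a predictive or learned controller, or the optimal one. The demand may exceed capacity. The bound for a link involves no other link's penetration rate, and it depends on the number of movements only through $\log M$. The synthetic data are computed link by link, so a decentralized $\pi$ stays decentralized. If $z(0)=x$ and $\pi$ leaves $2b_i$ vehicles of storage free on each lane, then no lane overflows on the event (3).

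### 4.2 Definitions for the long run

Now let demand be constant, and let $\lambda_m$ be the mean number of external arrivals to $m$ per step. Put $R_{km}=r_k$ if $k$ leaves the outgoing link of $m$, and $R_{km}=0$ otherwise. Let $\mathbf S^{co}$ be the convex hull of $\mathbf S$.

**Definition 2 (Demand region).** Fix $\lambda_{\min}>0$. For $0<\varepsilon\le1/2$, the set $\mathcal D_\varepsilon$ contains the demands with $\lambda_m\ge\lambda_{\min}$ on all entry movements and $(I-R)^{-1}\lambda\in(1-\varepsilon)\mathbf S^{co}$.

**Definition 3 (Long-run mean queue).** Starting from the empty network, put
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|z(t)|.$$
The infima of $J$ over full-information and CV-only controllers that know $\lambda$ are $J^{\rm full}(\lambda)$ and $J^{cv}(\lambda)$.

A finite $J$ is strong stability. In the rest of Section 4, the positive constants $c$ and $C$ depend only on the network and $\lambda_{\min}$, and may change from line to line.

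The twin must be restarted occasionally. The next lemma bounds the cost of disturbing an optimal controller. Its proof uses the vanishing-discount method of Sennott (1989).

**Lemma 3 (A robust optimal controller).** *Let $\lambda\in\mathcal D_\varepsilon$. Then $J^{\rm full}(\lambda)\le C/\varepsilon$. There exist a stationary controller $\pi$, a nondecreasing function $h$ on $\mathbb Z_+^M$ with $h(0)=0$, and $A\le\varepsilon^{-C}$ such that, for all $x,y\in\mathbb Z_+^M$,*

$$|x|+\mathbb E^\pi_xh(z(1))\le h(x)+J^{\rm full}(\lambda), \tag{5}$$
$$h(x+y)\le h(x)+A|y|(1+|x|+|y|). \tag{6}$$

*Moreover, $J^{\rm full}(\lambda')\le J^{\rm full}(\lambda)+1$ whenever $\lambda'\in\mathcal D_\varepsilon$ and $|\lambda'-\lambda|\le\varepsilon^C$.*

*Proof. Step 1: the MP drift.* Put $\lambda^\circ=\lambda/(1-\varepsilon)$, and consider the demand $(1-\eta)\lambda^\circ$ for $0<\eta\le1$. Let $s$ maximize $z^\top(I-R)s$. Replacing $s$ by $q=\min\{s,z\}$ lowers this quantity by at most $M\bar s^2$. For small $c$, the vector $(I-R)^{-1}[(1-\eta)\lambda^\circ+\eta c\mathbf 1]$ lies in $\mathbf S^{co}$. Comparing $s$ with this vector gives constants $C_0$ and $c_0\le1$ with

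$$\mathbb E\big[\|z(t+1)\|^2-\|z(t)\|^2\mid z(t)\big]\le C_0-c_0\eta|z(t)|. \tag{7}$$

Taking $\eta=\varepsilon$ yields $J^{\rm full}\le C/\varepsilon$.

*Step 2: emptying the network.* Let $K=2(C_0+2)/c_0$, and suppose $\|z\|\le\nu$ with $\nu\ge2K$. Take $\eta=\max\{\varepsilon,K/\nu\}$. Under the demand $(1-\eta)\lambda^\circ$, the drift (7) is at most $-2$ while $\|z\|>\nu/2$. So MP reaches $\|z\|\le\nu/2$ within $\lceil\nu^2\rceil$ steps with probability at least $1/2$.

Over these steps, the likelihood ratio of this demand to the true one has second moment
$$\exp\big(\lceil\nu^2\rceil(\eta-\varepsilon)^2|\lambda^\circ|/(1-\varepsilon)\big)\le C.$$
By Cauchy–Schwarz, the halving has probability at least $c$ under the true demand.

Starting from $\|z\|\le2K/\varepsilon$, a sequence of $O(\log(1/\varepsilon))$ halvings reaches $\|z\|\le2K$. From there, releasing one vehicle per step empties the network in a bounded number of steps with probability at least $c$. The whole attempt lasts $O(\varepsilon^{-2})$ steps and succeeds with probability at least $\varepsilon^C$.

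By (7), MP brings any state $z$ into the ball of radius $2K/\varepsilon$ at an expected total queue cost of at most $C\|z\|^2/\varepsilon$. Repeating the attempts therefore empties the network from $x$ at an expected total cost of at most $A_0(1+|x|)^2$, where $1\le A_0\le\varepsilon^{-C}$.

*Step 3: discounting.* Let $V_\beta(x)=\inf\mathbb E_x\sum_t\beta^t|z(t)|$, attained by a stationary controller $\pi_\beta$. The function $V_\beta$ is nondecreasing, because a controller can simulate additional vehicles and release only the real ones. Put $h_\beta=V_\beta-V_\beta(0)$ and $J_\beta=(1-\beta)V_\beta(0)$. Step 2 and the Bellman equation give
$$0\le h_\beta(x)\le A_0(1+|x|)^2,\qquad |x|+\beta\,\mathbb E_xh_\beta(z(1))=h_\beta(x)+J_\beta.$$
The upper limit of Abel means is at most that of Cesàro means, so $\limsup_{\beta\uparrow1}J_\beta\le J^{\rm full}$. Take $\beta$ close enough to one that $J_\beta\le\bar J:=J^{\rm full}+1$.

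Put $g=\sqrt{1+h_\beta}\le\sqrt{2A_0}(1+|x|)$. For $|x|\ge2\bar J+1$, Jensen's inequality gives
$$\beta\,\mathbb E_xg(z(1))\le\sqrt{g(x)^2+J_\beta-|x|}\le g(x)-\frac1{4\sqrt{2A_0}}.$$
Hence the first time $\tau$ with $|z(\tau)|<2\bar J+1$ satisfies $\mathbb E_x\sum_{t<\tau}\beta^t\le8A_0(1+|x|)$.

From $x+y$, keep $y$ vehicles in reserve. Apply $\pi_\beta$ to the remaining counts until $\tau$, and act optimally afterwards. This gives
$$h_\beta(x+y)\le h_\beta(x)+8A_0|y|(1+|x|)+A_0(2\bar J+2+|y|)^2,$$
which implies (6) for $h_\beta$ when $y\ne0$. Let $\beta\uparrow1$ along a sequence on which $h_\beta$ and $\pi_\beta$ converge pointwise. Monotonicity and (6) pass to the limit, and Fatou's lemma gives (5).

*Step 4: changing the demand.* Let $\eta=|\lambda'-\lambda|\le1$. The arrivals under $\lambda'$ are dominated by those under $\lambda$ plus an independent Poisson vector of total mean at most $\eta$. By (6), using $\lambda'$ adds at most $CA\eta(1+|x|)$ to the left side of (5). Summing over time gives $(1-CA\eta)J^{\rm full}(\lambda')\le J^{\rm full}(\lambda)+CA\eta$. This proves the last claim. ∎

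### 4.3 Near-optimal queues with unknown demand

**Theorem 2 (Long-run price of partial connectivity).** *For every $\varepsilon\in(0,1/2]$ and $\xi\in(0,1]$ there is a CV-only controller, depending only on the network, $\lambda_{\min}$, $\varepsilon$ and $\xi$, with the following property. For every $\lambda\in\mathcal D_\varepsilon$ and all penetration rates $\xi_m\ge\xi$,*

$$J\le J^{\rm full}(\lambda)+\frac{C}{\sqrt\xi}\log\frac1{\varepsilon\xi}. \tag{8}$$

*Proof.* Put $\Gamma=1/(\varepsilon\xi)$, $T=\lceil\Gamma^{C_1}\rceil^2$, $\delta=T^{-8}$ and $\eta=T^{-9}$. The constant $C_1$ is chosen in Step 3, and the constants written $C$ before then do not depend on it. Fix a finite ordered grid in $\mathcal D_\varepsilon$ with a point within $\eta$ of every demand in $\mathcal D_\varepsilon$.

*Step 1: the controller.* Time is divided into frames $f=1,2,\dots$, each with three stages.

- *Sampling.* All signals are red until two CVs have joined every entry movement. For the first two CVs on movement $m$, the differences of their positions and of their joining instants have means $1/\xi_m$ and $1/(\xi_m\lambda_m)$. Let $\hat\lambda_f$ be the vector of ratios of the sums of these differences over earlier frames.
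- *Survey.* In each step, one uniformly chosen movement gets one release. Steps are grouped into rounds of $M^2$. The stage ends with the first round in which a CV joins every movement. Let $x_m$ be the positive part of such a CV's joining position minus $M^2$.
- *Emulation.* Select the first grid point within $\eta+f^{-1/4}$ of $\hat\lambda_f$, or any grid point if there is none. Run the twin controller for $T$ steps from $x$, with $\xi_i=\xi$. Use the selected demand, and its controller from Lemma 3 as the reference.

Let $\lambda'$ be the first grid point within $\eta$ of $\lambda$. Let $h$ be its function from Lemma 3, and put $J'=J^{\rm full}(\lambda')$. For large $C_1$ we have $J'\le J^{\rm full}(\lambda)+1$.

Call a frame *regular* if it selects $\lambda'$. This is determined before the frame starts. All earlier grid points are farther than $\eta$ from $\lambda$, so a late frame is regular whenever $|\hat\lambda_f-\lambda|\le f^{-1/4}$. The samples are i.i.d. over frames and have exponential moments. Hence frame $f$ is irregular with probability $O(e^{-c'\sqrt f})$, for some $c'>0$. The constants in this estimate may depend on all parameters.

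*Step 2: one regular frame.* Condition on the past, and let $z^0$ be the state at the start of the frame.

Every movement lies at the end of a path of at most $M$ movements from an entry link. With probability at least $c\xi$, an arrival followed by successive releases along this path brings a CV to that movement within $M$ steps. So each round succeeds with probability at least $(c\xi)^M$, whatever the history. The duration of the first two stages, and the number of external arrivals during them, therefore have fourth moments at most $\Gamma^C$.

Let $z^1$ be the state after the survey, and let $Y$ be the number of external arrivals in its last round. Then $x\le z^1$ and $|z^1-x|\le2M^3+Y$. A union bound over rounds gives $\Pr(Y>y)\le\Gamma^Ce^{-y}$.

During emulation, the real external arrivals can be coupled to arrivals of rate $\lambda'$, agreeing except with probability $\eta T=\delta$. Let $z^*$ be the process of Theorem 1 built from the latter arrivals. Counting time from the start of emulation, put
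$$D=\max_{t\le T}|(z(t)-z^*(t))^+|.$$
Theorem 1 and the tail bound on $Y$ show that $D\le B:=C\xi^{-1/2}\log T$ outside an event $\mathcal F$ of probability at most $3\delta$.

Counting all arrivals and releases gives $\mathbb ED^4\le CT^4$ and $(\mathbb E|z^*(T)|^2)^{1/2}\le|z^0|+CT$. By Cauchy–Schwarz, $\mathbb E[D^2;\mathcal F]\le CT^{-2}$. Consequently,
$$\mathbb ED\le B+C,\qquad \mathbb E[D(1+|z^*(T)|+D)]\le CB^2(1+|z^0|+\mathbb E|z^*(T)|).$$

Put $\Sigma=\mathbb E\sum_{t<T}|z^*(t)|$. Summing (5), and applying (6) to the first two stages, gives
$$\Sigma+\mathbb Eh(z^*(T))\le\mathbb Eh(x)+J'T\le h(z^0)+J'T+\Gamma^C(1+|z^0|).$$
Let $z^2$ be the real state at the end of the frame. By monotonicity and (6),
$$h(z^2)\le h(z^*(T))+AD(1+|z^*(T)|+D).$$

The total $|z^*|$ falls by at most $\bar s$ per step, and rises by at most $\bar s$ per step in expectation. Averaging over the first and last $\sqrt T$ steps bounds both $\mathbb E|x|$ and $\mathbb E|z^*(T)|$ by $\Sigma/\sqrt T+\bar s\sqrt T$. Also $|z^0|\le\mathbb E|x|+\Gamma^C$.

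Define the cost of a frame as the sum of $|z(t)|$ over its steps. With $\theta=\Gamma^C(\log T)^2/\sqrt T$, the preceding estimates give

$$\mathbb Eh(z^2)-h(z^0)\le J'T-\Sigma+\theta(\Sigma+T), \tag{9}$$
$$\mathbb E[\text{cost}]\le\Sigma+T(B+C)+\theta(\Sigma+T). \tag{10}$$

*Step 3: summing over frames.* Choose $C_1$ so large that $\theta\le\varepsilon$.

In an irregular frame, (6) bounds the conditional expectation of the cost plus the increase of $h$ by $O(1+|z^0|)$. At the start of frame $f$ we have $\mathbb E|z^0|^2=O(f^2)$. By Cauchy–Schwarz and Step 1, all irregular frames together contribute $O(1)$.

Let $\Sigma_F$ be the expected sum of $\Sigma$ over the regular frames among the first $F$. Summing (9) and using $h\ge0$ gives
$$(1-\theta)\Sigma_F\le FT(J'+\theta)+O(1).$$
The first $F$ frames cover at least $FT$ steps. Hence (10) yields
$$J\le\frac{1+\theta}{1-\theta}(J'+\theta)+B+C.$$
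Since $J'\le C/\varepsilon$ and $\theta\le\varepsilon$, this is at most $J^{\rm full}(\lambda)+B+C$. Finally, $\log T$ is at most a constant multiple of $\log\Gamma$, which proves (8). ∎

In particular, the network is strongly stable at every positive penetration rate, and no movement needs to contain a CV at any given time.

## 5. Evaluation

The evaluation is analytical. It compares the upper bounds with the limits of all CV-only controllers and with CV-MP, and then examines fairness.

### 5.1 Lower bounds at an isolated intersection

Consider two entry links, each with one movement to an exit link, and let
$$\mathbf S=\{(0,0),(1,0),(2,0),(0,1)\}.$$
The arrival rates are $\rho$ and $\rho/2$, with $\rho=1-\varepsilon\in[1/2,1]$. The penetration rate is $\xi$ on movement 1 and arbitrary on movement 2. The network starts empty. Let $\pi_0$ choose $(2,0)$ when $z_1\ge2$, and $(0,1)$ otherwise. In Sections 5.1 and 5.2, all constants are absolute.

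**Theorem 3 (Necessary price of partial connectivity).** *The following hold even if the controller knows all parameters.*

*(a) Let $\varepsilon=0$, $\xi\le\xi_0$ and $\xi T\ge K_0$, for suitable constants $\xi_0,K_0>0$. Suppose a CV-only controller can be coupled with the process $z^*$ under $\pi_0$ so that, with probability at least $3/4$, $z_m(t)\le z_m^*(t)+b$ for both movements and all $t\le T$. Then*
$$b\ge c\,\frac{\log(\xi T)}{\sqrt\xi}.$$

*(b) For $0<\varepsilon\le1/2$ and $0<\xi\le1$,*
$$J^{cv}-J^{\rm full}\ge c\min\left\{\frac1\varepsilon,\ \frac1\xi,\ \sqrt{\frac{\log(2+\xi/\varepsilon^2)}{\xi}}\right\}-C.$$

*Proof. Workload.* Put $W=z_1/2+z_2$, so that $|z|=W+z_1/2$. Let $I(t)$ be the work that has arrived by time $t$, which has mean $\rho t$. Let $U(t)$ be the number of releases wasted on movement 1. A step with $j$ such wasted releases removes at most $1-j/2$ units of work. Hence

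$$U(T)\le2\,(T-I(T)+W(T)). \tag{11}$$

Define $W^\circ(t+1)=(W^\circ(t)-1)^++I(t+1)-I(t)$, with $W^\circ(0)=0$. Every controller has $W\ge W^\circ$. The controller $\pi_0$ removes one unit of work unless $W\le1/2$, so it has $W\le W^\circ+1/2$.

Under $\pi_0$ we also have $z_1(t+1)\le\max\{z_1(t)-2,1\}+a_1(t)$. Since $\mathbb Ee^{a_1(t)}\le e^{e-1}<e^2$, this gives $\sup_t\mathbb Ee^{z_1(t)}\le C$.

*Blocks without a CV.* Let $\xi\le1/2$, and divide time into blocks of $n$ steps. For a block starting at $t_0$, condition on the history before $t_0$, on all of the controller's random numbers, and on all arrivals and marks of movement 2. With probability at least $e^{-\xi n}$, no CV joins movement 1 during the block.

On that event, the decisions in the block form a sequence determined by the conditioning, because NVs joining behind a CV do not affect its reports. Let $G(k)$ be the number of releases this sequence grants to movement 1 in its first $k$ steps. The NV arrivals $X(k)$ in those steps remain Poisson with mean $\mu k$, where $\mu=\rho(1-\xi)\ge1/4$. Put $y(k)=z_1(t_0)+\mu k-G(k)$. On the same event,

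$$z_1(t_0+k)-[U(t_0+k)-U(t_0)]=y(k)+X(k)-\mu k. \tag{12}$$

We also use a standard consequence of Stirling's formula. If $X$ is Poisson with mean $\nu\ge1$ and $0\le\alpha\le\nu/2$, then

$$\min\{\Pr(X\ge\nu+\alpha),\ \Pr(X\le\nu-\alpha)\}\ge c\,e^{-C\alpha^2/\nu}. \tag{13}$$

*Part (a).* Put $K=\xi T$, $n=\lfloor\gamma\log K/\xi\rfloor$ and $\alpha=\gamma\log K/\sqrt\xi$. Here $\gamma\le1$ is a small constant, and $K_0$ is large enough that $\gamma\log K\ge1$. For small $\xi_0$ we have $\alpha\le\mu n/2$ and $\alpha^2/(\mu n)\le4\gamma\log K$.

Call a block *bad* if it ends with $z_1\ge\alpha$ or wastes at least $\alpha$ releases on movement 1. Apply (12) at $k=n$. Use the upper tail in (13) if $y(n)\ge0$, and the lower tail otherwise. For small $\gamma$, every block is bad with conditional probability at least $cK^{-1/4}$.

There are at least $\lfloor K/(\gamma\log K)\rfloor$ blocks. For large $K_0$, at least $K^{2/3}$ of them are bad with probability at least $0.9$. On that event,

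$$\max_{t\le T}z_1(t)\ge\alpha\qquad\text{or}\qquad U(T)\ge\alpha K^{2/3}\ge K^{1/6}\sqrt T. \tag{14}$$

The exponential moment bound and Kolmogorov's maximal inequality show that, with probability at least $0.9$,
$$\max_{t\le T}z_1^*(t)\le\log T+C,\qquad W^*(T)\le C\sqrt T,\qquad I(T)\ge T-C\sqrt T,$$
where $W^*$ is the workload of $z^*$. For small $\xi_0$ we have $\log T+C<\alpha/2$.

Suppose $b\le\alpha/2$. The assumed coupling event meets both of the events above. On their intersection, $\max_{t\le T}z_1(t)<\alpha$. Since $\alpha\le\sqrt T$, inequality (11) also gives $U(T)\le C\sqrt T$. This contradicts (14) for large $K_0$. Hence $b>\alpha/2$.

*Part (b).* Take a CV-only controller with finite $J$. Averaging over the last $\lceil\sqrt T\rceil$ steps shows that $\mathbb EW(T)=O(\sqrt T)$. So (11) gives $\limsup_T\mathbb EU(T)/T\le2\varepsilon$. Comparing workloads with $\pi_0$ gives

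$$J-J^{\rm full}\ge\frac12\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ez_1(t)-C. \tag{15}$$

For small constants $\gamma$ and $\gamma'$, put
$$n=\lfloor\min\{1/\xi,\gamma/\varepsilon^2\}\rfloor,\qquad K=\frac1{\varepsilon^2n}\ge\frac1\gamma,\qquad\alpha=\gamma'\min\{n,\sqrt{n\log K}\}.$$
If $n<8$, the claim follows from $J^{cv}\ge J^{\rm full}$ by enlarging $C$. Assume $n\ge8$.

Call a block *low* if $y(k)<\alpha$ for some $k\in[n/2,n]$. Apply (12), and (13) with deviation $2\alpha$. For small $\gamma'$, a low block wastes at least $\alpha$ releases with conditional probability at least $cK^{-1/4}$. Its expected waste is therefore at least
$$c\gamma'\sqrt n\,K^{-1/4}=c\gamma'\varepsilon nK^{1/4}.$$
For small $\gamma$ this exceeds $4\varepsilon n$. The expected long-run fraction of low blocks is thus at most $1/2$.

In a block that is not low, (12) shows that $z_1(t_0+k)$ has conditional mean at least $\alpha/e$ for every $k\in[n/2,n]$. So the lower limit in (15) is at least $\alpha/(4e)$.

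If $n=\lfloor1/\xi\rfloor$, then $\log K\ge\frac12\log(2+\xi/\varepsilon^2)$. Otherwise $\alpha\ge\gamma'\sqrt n\ge c/\varepsilon$. In both cases the stated bound follows. ∎

Part (a) matches Theorem 1 up to a constant factor. For $\xi=\varepsilon^a$ with $0<a<2$ and small $\varepsilon$, and with penetration at least $\xi$ on movement 2, part (b) and Theorem 2 give
$$c_a\sqrt{\frac{\log(1/\varepsilon)}{\xi}}\le J^{cv}-J^{\rm full}\le C\,\frac{\log(1/\varepsilon)}{\sqrt\xi}.$$

These bounds locate the critical penetration rate. In every network, the loss is $o(1/\varepsilon)$ once $\xi/(\varepsilon^2\log^2(1/\varepsilon))\to\infty$. At this intersection, $\xi=O(\varepsilon^2)$ forces a loss of order $1/\varepsilon$, which is at least a fixed fraction of the optimal queue.

### 5.2 Comparison with CV-MP

**Remark 3 (Waiting for a CV costs order $1/\xi$).** Let both penetration rates at this intersection equal $\xi\le1/16$. Consider a controller that serves a movement containing a CV whenever there is one, and otherwise keeps its phase. CV-MP is of this type if it keeps its phase when all pressures are zero. Such a controller has $J\ge c/\xi$.

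To see this, take blocks of $n=\lfloor1/\xi\rfloor$ steps. No CV arrives in a block with probability at least $e^{-3/2}$. If the block starts with $|z|\ge n/2$, then $|z|\ge n/4$ for its first $n/8$ steps. Otherwise, on the event that no CV arrives, all CVs leave within $n/2$ steps. The phase then stays fixed, and the other movement accumulates NVs. In both cases the expected cost of the block is at least $cn^2$.

For $\xi=\varepsilon^{3/2}$, this controller has a mean queue of order at least $\varepsilon^{-3/2}$. The controller of Theorem 2 stays within $O(\varepsilon^{-3/4}\log(1/\varepsilon))$ of the optimum, which is $O(1/\varepsilon)$.

### 5.3 Fairness between CVs and NVs

The twin uses only old reports, so it can wait until the reporting vehicles have left.

**Corollary 1 (Completed travel times suffice).** *In Theorem 1, let the network start empty. Suppose that $\pi$ keeps all queues at most $\bar z$ up to time $T$, with probability at least $1-\delta$. Then there is a controller that learns only the entry and exit instants of each CV on a link, and only after it has exited, with the following properties.*

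*(a) With probability at least $1-2\delta$, for all $i$, $m\in\mathcal M_i$ and $t\le T$,*
$$z_m(t)\le z^*_m(t)+C_d\big(L_i/\sqrt{\xi_i}+\sqrt{L_i\bar z}\big).$$

*(b) The waiting time of the $n$th vehicle to join a movement is independent of whether it is connected on that movement.*

*Proof.* In (2), take $\ell_i=\kappa'(L_i/\xi_i+\bar z)$. Choose $\kappa'\ge\kappa$, depending only on $d$, so large that $\bar z+2b_i\le\ell_i/5$. Then $2b_i$ has the order claimed in (a).

Repeat the induction in Theorem 1, on the additional event that the twin's queues stay at most $\bar z$. Inequality (4) at time $t$ uses only the earlier steps, and it gives $z_m(t)\le\ell_i/5$. Every CV needed in Lemma 2(b) has been followed by at least $\ell_i/5$ vehicles, so it has already exited. No release has been wasted, so its exit instant gives its arrival rank. The controller therefore has all the data it needs, which proves (a).

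For (b), fix all random variables except the mark of the vehicle in question. The controller receives nothing from this vehicle while it waits. Its waiting time is therefore the same for both values of the mark. ∎

## 6. Conclusion and Future Work

In point-queue networks with Poisson demand, the worst-case price of partial connectivity is of order $\xi^{-1/2}$ vehicles per movement, up to logarithms, in the regimes of Theorem 3. One CV arrives per $1/\xi$ vehicles, but only the fluctuation of that count is unknown. The twin controller pays for this fluctuation and otherwise reproduces the chosen reference controller. Near capacity, a penetration rate slightly above $\varepsilon^2$ therefore makes the loss negligible on the scale $1/\varepsilon$ of congested queues.

Several limitations remain.

- The constants are large and have not been optimized. The theorems establish orders of magnitude and do not give field settings. No simulations are reported.
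- The long-run upper and lower bounds differ by a factor $\sqrt{\log(1/\varepsilon)}$.
- The proofs rely on exact reports, deterministic metered discharge and independent turning. Position errors, random headways and spillback dynamics are not covered, and Theorem 2 does not model lost time.
- Whole-trip connectivity is covered only for routes of bounded length.
- Time-varying demand must be known in advance. Learning a changing profile at the same price is the natural next question.

## Appendix A. List of important variables

| Symbol | Meaning |
|---|---|
| $M$, $\mathcal M_i$, $d$ | Number of movements, movements leaving link $i$, and the largest $\lvert\mathcal M_i\rvert$ |
| $r_m$, $R$ | Turning ratio and routing matrix |
| $s$, $\mathbf S$, $\bar s$ | Signal decision, feasible set, and the most releases in one step |
| $z$, $z^*$ | Real queues and queues under the reference controller |
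| $\xi_m$, $\xi_i$, $\xi$ | Penetration rate, and its lower bounds on a link and in the network |
| $\Pi_m$, $\tilde\Pi_m$ | Real and synthetic streams |
| $L_i$, $\ell_i$, $b_i$ | Logarithmic factor, length of the invented segment, and safety stock |
| $\varepsilon$, $\mathcal D_\varepsilon$ | Reserve capacity and demand region |
| $J^{\rm full}$, $J^{cv}$ | Optimal long-run mean queues with full and CV-only information |
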